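# Exact transmission rate of centered quantization policies in event-triggered stabilization of scalar linear systems with disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** A letter that arrives late still tells its reader roughly when it was posted, and a short postmark supplies the rest. We ask how many bits per second such postmarks cost when a scalar unstable linear plant with bounded disturbance is stabilized by a fixed-threshold trigger, over a channel with bounded unknown delay and acknowledgments. Khojasteh, Hedayatpour, Cortés and Franceschetti gave a sufficient and a necessary rate for this model, with a gap between them. We determine the least worst-case rate exactly, for every delay bound, among centered policies. These fix each packet size in advance, encode the sign and time of the event, and decode to the midpoint of an interval. For unrestricted encoders and decoders, we find the exact delay up to which the rate is zero. We also show that the centered optimum is asymptotically optimal among them for long delays and, when the delay bound exceeds the doubling time of the plant, for thresholds near the limit set by the disturbance. The asymptotic rate law extends to complex plants.

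## I. Introduction

Data-rate theorems state that a controller must learn about an unstable mode $A$ at no less than $A/\ln 2$ bits per second [2], [3]. Part of this information can be carried by the instants at which packets are sent [4], and event-triggered sensors use these instants naturally. The works [5]–[8] show that the payload rate can then fall below $A/\ln 2$ when the delay is absent or small. The work [9] gives necessary and sufficient rates for arbitrary bounded delays without disturbances, and [10] treats packets without payload under random delay.

The closest work is [1], which adds a bounded disturbance and triggers when the estimation error reaches a constant threshold. Its sufficient rate is the product of a packet size and a triggering rate, each bounded separately. Its main necessary rate assumes that packets are as short as possible and are decoded to cell centers. The two bounds do not match, and both grow without limit with the delay. A later scheme [11] checks the threshold periodically, but has no converse. Necessary transmission rates for complex plants are left open in [1].

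We keep the plant, channel, trigger and estimator of [1], and make three contributions.

First, we close the gap for centered policies (Assumption 1), which retain the centering hypothesis of [1] but may use packets of any size. Theorems 1 and 2 show that their least worst-case rate is a number $R^*$ given by a scalar recursion, in closed form for short delays. With the same design parameters and integer packet sizes, a sufficient rate $g_0/T_0$ of [1] improves at least to $g_0/(T_0+\gamma)$, where $\gamma$ is the delay bound.

Second, we remove all restrictions on the encoder and decoder, and require only that each update return the error to within the threshold. Theorem 3 gives the exact range of delays for which the least rate is zero. Theorem 4 shows that the least rate is asymptotic to $R^*$ for long delays and, if $A\gamma>\ln 2$, for thresholds near their lower limit.

Third, Theorem 5 gives necessary and sufficient rates for complex plants that match in the same two limits.

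Several ingredients are borrowed. Sending a sign and a cyclically labeled time stamp comes from [9], [1]. Propagating a shared uncertainty interval is standard [2]. Lemma 5(a) is a covering and counting argument of the kind used in [2], [6]. The new elements are a nonuniform time stamp anchored at the earliest possible event, and the matching converse.

## II. Problem formulation

Throughout, $\log$ has base 2 and $f^j$ is the $j$th iterate of $f$. The plant is
$$\dot x=Ax+Bu+w,\qquad |w(t)|\le M,$$
with $A,M>0$, $B\ne0$ and $w$ measurable. At time $t_s^k$ the sensor sends a binary string $p_k$ of length $g_k\ge0$. It arrives at a time $t_c^k\in[t_s^k,t_s^k+\gamma]$, where $\gamma>0$. As in [1], clocks are synchronized and receptions are acknowledged at once. Both ends therefore know the *record* $H_k=(t_c^j,p_j)_{1\le j\le k}$. We put $t_c^0=0$ and let $H_0$ be empty.

Between receptions, the controller's estimate obeys $\dot{\hat x}=A\hat x+Bu$. The error $z=x-\hat x$ then satisfies
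$$\dot z=Az+w. \tag{1}$$

A *realization* is a choice of $z(0)$, of $w$ and of the delays. If $b_s(t)$ bits have been sent up to time $t$, its *information transmission rate* is
$$R_s=\limsup_{t\to\infty} b_s(t)/t .$$
The *worst-case rate* is the supremum of $R_s$ over realizations.

## III. Event-triggered design

Fix $J>0$, and let $z(0)$ be arbitrary in $(-J,J)$. The time $t_s^{k+1}$ is the first $t\ge t_c^k$ at which the updated error satisfies $|z(t)|=J$. The *sign* of the trigger is that of $z(t_s^{k+1})$. The estimate is corrected only at receptions:
$$z(t_c^{k+})=z(t_c^k)-\bar z_k .$$

A *policy* consists of a causal deterministic rule for $p_k$ and a rule giving $\bar z_k$ as a function of $H_k$. Given $\rho_0\in(0,1]$, the policy is *admissible* if, in every realization,
$$|z(t_c^{k+})|\le\rho_0J\quad\text{for all }k\ge1 .$$
By [1, Lemma 1 and Proposition 1], admissibility gives
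$$|z(t)|\le Je^{A\gamma}+A^{-1}(e^{A\gamma}-1)\sup_{s\le t}|w(s)|,$$
and $u=-K\hat x$ with $A-BK<0$ makes the plant input-to-state practically stable (ISpS).

We write
$$m=\frac MA,\quad E=e^{A\gamma},\quad \kappa=\frac{J-m}{J+m},\quad c=\frac{\rho_0J+m}{(J+m)E},\quad T_\infty=\frac1A\ln\frac{2}{1-\kappa}.$$
Here $T_\infty$ is the time in which $w=M$ drives $z$ from $0$ to $J$. We always assume, as in [1, Theorem 1], that
$$\rho_0J>m(E-1),\quad\text{equivalently}\quad 1-\kappa<2c. \tag{2}$$
If $\rho_0J<m(E-1)$, the disturbance during a single delay already rules out every policy.

For $0<a\le b$, define
$$\omega(a,b)=b-\min\{\kappa a,\kappa b\},\qquad \omega_1=\omega(1/E,1).$$
The function $\omega$ is continuous, positively homogeneous, nonincreasing in $a$ and increasing in $b$. It measures the uncertainty left by a packet.

**Lemma 1.** *Consider triggers of one sign at a nonempty bounded set $F$ of times not exceeding $t_c$. Let $a$ and $b$ be the infimum and supremum of $e^{-At}$ on $F$. As the disturbance varies, the convex hull of the resulting values of $z(t_c)$ has half-length $r$ given by*
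$$e^{-At_c}\,\frac{r+m}{J+m}=\frac{\omega(a,b)}2 .$$
*If $F$ is an interval, these values form an interval.*

*Proof.* By (1), after a positive trigger at $t$ the value $z(t_c)$ fills
$$\big[(J-m)e^{A(t_c-t)}+m,\ (J+m)e^{A(t_c-t)}-m\big]. \tag{3}$$
Take the union over $t\in F$, noting that the endpoints are continuous in $t$. The negative sign is symmetric. ∎

The next result limits the events that can share a packet.

**Lemma 2.** *Under an admissible policy, suppose two realizations have the same record $H_k$, and their next triggers, at times $t\le t'\le t+\gamma$, produce the same packet. Then their signs agree and $\omega(e^{-At'},e^{-At})\le2ce^{-At}$.*

*Proof.* Deliver both packets at $t+\gamma$. The decoder returns the same value, whatever the disturbance does after the triggers. So all resulting errors lie in an interval of length $2\rho_0J$. With opposite signs, (3) gives two errors more than $2J$ apart, which is impossible. With equal signs, apply Lemma 1 with $r\le\rho_0J$. ∎

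We also need to know which events the disturbance can produce.

**Lemma 3.** *Let $z(t_c^+)$ range over $[z_0,z_1]\subseteq[-J,J]$, where $-m<z_0\le m$ and $|z_0|<J$. Then a positive trigger can be produced at every time*
$$t\ge t_c+\frac1A\ln\frac{J+m}{z_1+m}.$$
*The mirrored statement holds for negative triggers.*

*Proof.* With $w=M$, the error increases from $\zeta\in[z_0,z_1]$ to $J$ in time $A^{-1}\ln\frac{J+m}{\zeta+m}$. To obtain later times, first hold the error at $z_0$ with $w=-Az_0$. ∎

Our exact formula concerns the following class.

**Assumption 1 (centered policies).**

(a) The size $g_{k+1}$ is determined by $H_k$. The packet $p_{k+1}$ is determined by $H_k$ and by the time and sign of the trigger.

(b) For every possible record $H_k$, the values of $z(t_c^{k+})$ consistent with it form an interval with midpoint $0$.

For a centered policy, let $r_k$ be the half-length of this interval, and set
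$$\tau_k=t_c^k+\frac1A\ln\frac{J+m}{r_k+m}.$$
In particular $r_0=J$ and $\tau_0=0$. Since $|z|+m$ grows at most like $e^{At}$, the next trigger cannot precede $\tau_k$. By Lemma 3 with $z_0=0$, it can occur with either sign at any time after $\tau_k$. We describe its time by
$$y=e^{-A(t_s^{k+1}-\tau_k)}\in(0,1].$$
If the triggers consistent with $H_{k+1}$ have one sign, and their values of $y$ have infimum $a$ and supremum $b$, Lemma 1 gives
$$e^{-A(\tau_{k+1}-\tau_k)}=\omega(a,b)/2. \tag{4}$$
The reception time has canceled. A long delay enlarges the error after the update, but it also postpones the update, and the two effects offset each other.

## IV. Sufficient and necessary conditions on the information transmission rate

We first construct a centered policy, then prove that it is optimal in its class, and finally drop Assumption 1.

### A. Sufficient information transmission rate

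#### 1) Design of quantization policy

We define a set $G$ of packet sizes and numbers $\lambda_g$ for $g\in G$. In both regimes below, the decoder returns the midpoint of the values of $z(t_c)$ consistent with the record.

*Short delays: $\omega_1\le2c$.* Put $G=\{1\}$ and $\lambda_1=\omega_1/2$. The packet is the sign of the trigger.

*Long delays: $\omega_1>2c$.* By (2), we then have $\kappa>0$ and $q:=(1-2c)/\kappa\in(1/E,1)$. For $\lambda\ge(1-\kappa)/2$, define
$$f_\lambda(y)=\frac{y-2\min\{\lambda,cy\}}{\kappa},\qquad 0<y\le1 .$$
The ratio $f_\lambda(y)/y=\max\{1-2\lambda/y,\,1-2c\}/\kappa$ lies in $[q,1]$. It is continuous, nondecreasing in $y$ and nonincreasing in $\lambda$. Hence $f_\lambda$ is increasing, and every $f_\lambda^j(y)/y$ is nondecreasing in $y$.

Write $n=2^{g-1}$, and let $G$ be the set of integers $g\ge1$ with $q^{n-1}\le1/E$. For $g\in G$, let $\lambda_g$ be the least $\lambda\ge(1-\kappa)/2$ such that
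$$f_\lambda^{\,n}(1)\le f_\lambda(1)/E. \tag{5}$$
Condition (5) fails at $\lambda=(1-\kappa)/2$, where $f_\lambda(1)=1$. It holds at $\lambda=c$, where $f_\lambda(y)=qy$. Thus $(1-\kappa)/2<\lambda_g\le c$, and $\lambda_g$ can be found by bisection.

The points $y_j=f_{\lambda_g}^j(1)$ decrease to $0$. When $y\in(y_{j+1},y_j]$, the sensor sends the sign and $j\bmod n$, which takes $g$ bits.

In both regimes, put
$$T_g=\frac1A\ln\frac1{\lambda_g},\qquad R^*=\min_{g\in G}\frac g{T_g}. \tag{6}$$
The minimum exists because $T_g\le T_\infty$. For short delays, (6) reads
$$R^*=\begin{cases}A\Big/\ln\dfrac{2(AJ+M)}{AJ+M-(AJ-M)e^{-A\gamma}},& M\le AJ,\\[3mm] A\big/\ln(1+AJ/M),& M\ge AJ.\end{cases}$$

#### 2) Rate of the design

**Theorem 1.** *Assume (2). For each $g\in G$, the policy above is admissible and centered, and $t_s^{k+1}\ge kT_g$ in every realization. Moreover,*
$$T_g\ge\gamma+T_0,\qquad\text{where}\quad T_0=\frac1A\ln\frac{AJ+M}{\rho_0AJ+M}.$$
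*Hence the plant can be made ISpS, without Zeno behavior, with worst-case rate at most $R^*$.*

*Proof.* Suppose inductively that Assumption 1(b) holds at step $k$, with $r_k\le J$. Let $y_c=e^{-A(t_c^{k+1}-\tau_k)}$. The reception time confines $y$ to $[y_c,Ey_c]$, and the packet reveals the sign. We claim that the consistent values of $y$ form an interval whose endpoints $a\le b$ satisfy
$$\omega(a,b)\le2\min\{\lambda_g,cb\}. \tag{7}$$

For short delays, these values are $(0,1]\cap[y_c,Ey_c]$, possibly without the endpoint $1$. Then $a\ge b/E$, so $\omega(a,b)\le\omega_1b$, which gives (7).

For long delays, monotonicity of $f_{\lambda_g}^{n-1}(y)/y$ and (5) give
$$y_{j+n}/y_{j+1}\le y_n/y_1\le1/E .$$
Since the cells are half-open, points in distinct cells with the same label differ by a factor strictly greater than $E$. So the consistent values are the part of a single cell $(y_{j+1},y_j]$ lying in $[y_c,Ey_c]$, again possibly without $1$. Therefore $a\ge f_{\lambda_g}(y_j)\ge f_{\lambda_g}(b)$, which is (7).

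By Lemma 1, the possible errors form an interval, and
$$y_c\,\frac{r_{k+1}+m}{J+m}\le cb\le cEy_c=y_c\,\frac{\rho_0J+m}{J+m}.$$
Thus $r_{k+1}\le\rho_0J$, completing the induction. By (4) and (7), $\tau_{k+1}-\tau_k\ge T_g$, so $t_s^{k+1}\ge\tau_k\ge kT_g$. Finally, $\lambda_g\le c$ is equivalent to $T_g\ge\gamma+T_0$. ∎

**Remark 1.** For $\rho_0<1$, the design of [1, Theorem 1 and Remark 4] guarantees the rate $g_0/T_0$, where
$$g_0=\max\Big\{1,\Big\lceil1+\log\frac{\beta A\gamma}{\ln(1+\eta)}\Big\rceil\Big\},\qquad \eta=\frac{\rho_0J-m(E-1)}{JE},\qquad\beta>1 .$$
For short delays we use $1\le g_0$ bit. For long delays, $q=1-2\eta J/(J-m)$, so $A\gamma>\ln(1/q)\ge2\ln(1+\eta)$. It follows that
$$1+\frac{A\gamma}{\ln(1/q)}\le\frac{A\gamma}{\ln(1+\eta)}\le2^{g_0-1},$$
that is, $g_0\in G$. In both cases
$$R^*\le g_0/(T_0+\gamma).$$
As $T_0\le A^{-1}\ln(1/\rho_0)$, the improvement factor is unbounded in $\gamma$ for fixed $\rho_0$. •

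### B. Necessary information transmission rate

#### 1) Time gained by one packet

We first bound how far a single packet can be guaranteed to advance $\tau_k$.

**Lemma 4.** *Consider an admissible centered policy and a possible record $H_k$. Let $g=g_{k+1}$, and let $\lambda$ be the supremum of $e^{-A(\tau_{k+1}-\tau_k)}$ over the possible records extending $H_k$. Then $g\ge1$ and $\lambda\ge e^{-Ag/R^*}$.*

*Proof.* The encoder assigns one of $2^g$ packets to each point $(\sigma,y)\in\{+,-\}\times(0,1)$. Suppose $(\sigma,b)$ and $(\sigma',a)$ share a packet, with $a\le b\le Ea$. Both are then consistent with one record $H_{k+1}$. By Lemma 2, (4) and the monotonicity of $\omega$,
$$\sigma=\sigma'\quad\text{and}\quad\omega(a,b)\le2\min\{\lambda,cb\}. \tag{8}$$
Opposite signs at equal $y$ show that $g\ge1$. Taking $a=b\uparrow1$ gives $\lambda\ge(1-\kappa)/2$. Put $n=2^{g-1}$.

*Short delays.* We must show $\lambda\ge(\omega_1/2)^g$. If $\kappa\le0$, this follows from $\lambda\ge(1-\kappa)/2=\omega_1/2$.

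Let $\kappa>0$. On $(1/E,1)$ the two signs use disjoint sets of packets, so one sign uses at most $n$. For that sign, let $[a_i,b_i]$ be the closed convex hulls of the corresponding subsets of $(1/E,1)$. They cover $[1/E,1]$, so (8) gives
$$2n\lambda\ge\sum_i(b_i-\kappa a_i)=\kappa\sum_i(b_i-a_i)+(1-\kappa)\sum_ib_i\ge\kappa(1-1/E)+1-\kappa=\omega_1 .$$
Since $\omega_1\le1$, we get $\lambda\ge\omega_1/2^g\ge(\omega_1/2)^g$.

*Long delays.* Write $f=f_\lambda$. The inequality in (8) says that $a\ge f(b)$. It suffices to prove (5). Indeed, $f(y)\ge qy$ then gives $g\in G$, and so $\lambda\ge\lambda_g\ge e^{-Ag/R^*}$.

Suppose (5) fails. By continuity and monotonicity, there is $\delta\in(0,f(1))$ such that $f^{n-1}(y)>y/E$ for all $y$ in the interval $U=(f(1)-\delta,1)$. Fix $y\in U$ and set $v_1=y$. Choose each $v_{j+1}$ slightly smaller than $f(v_j)$, so that still $v_n>y/E$.

By (8), the $2n$ points $(\pm,v_j)$ have pairwise distinct packets, so they use every packet. The inequalities involved are strict. They therefore persist if $(+,v_1)$ is replaced by $(+,y')$, with $y'$ close to $y$, while the other $2n-1$ points stay fixed. Only one packet is left for $(+,y')$, namely that of $(+,y)$.

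The packet of $(+,y)$ is thus locally constant on $U$, and hence constant. Now take $b$ close to $1$ and $a$ slightly smaller than $f(b)$. Both lie in $U$, and $a>b/E$ because $f(b)\ge qb>b/E$. This contradicts (8). ∎

#### 2) Lower bound along a realization

Lemma 4 produces unfavorable finite records. It remains to join them into a single realization.

**Theorem 2.** *Assume (2). Every admissible centered policy has a realization with $R_s\ge R^*$. Consequently, the least worst-case rate of admissible centered policies is exactly $R^*$.*

*Proof.* Suppose a realization has been fixed up to $t_c^k$, with $z(t_c^{k+})=0$. Initially, take $k=0$ and $z(0)=0$. Let $\delta>0$.

First choose a record $H_{k+1}$ extending $H_k$ with $t_c^{k+1}\ge t_c^k+T_\infty+\gamma$. By Lemma 4, extend it to a record $H_l$ such that
$$\tau_{j+1}-\tau_j\le(1/R^*+\delta)\,g_{j+1},\qquad k+1\le j<l .$$
With $S=g_{k+2}+\dots+g_l\ge l-k-1$, we have
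$$t_c^l\le\tau_l\le\tau_{k+1}+(1/R^*+\delta)S .$$
So, for $l$ large enough,
$$b_s(t_c^l)/t_c^l\ge(1/R^*+2\delta)^{-1}. \tag{9}$$

By Assumption 1(b), some realization with record $H_l$ has $z(t_c^{l+})=0$. Its trigger $t_s^{k+1}$ is no earlier than $t_c^k+T_\infty$. We can reach the same trigger from the part already fixed, by using $w=0$ until $t_s^{k+1}-T_\infty$ and then $w=\pm M$. By Assumption 1(a), this substitution changes neither the packets nor the error after $t_s^{k+1}$.

We have extended the fixed realization to a time at which (9) holds and the error is again zero. Repeat with $\delta\to0$. Each stage lasts at least $T_\infty+\gamma$, so this defines a realization on $[0,\infty)$ with $R_s\ge R^*$. ∎

**Remark 2.** The necessary rate in [1, Theorem 2], stated for $M\le AJ$, is at least $A\log(E-1)/\ln6$, which grows linearly in $\gamma$. It is derived by cutting the range of $z(t_c)$ into as few fixed cells of length at most $2J$ as possible. It does not carry over to centered policies, because a cell of triggering times that is narrow enough for the delay $\gamma$ leaves a much smaller error after a short delay.

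For example, take the parameters of [1, Fig. 3]: $A=5.5651$, $M=0.4$, $\rho_0=0.1$, $\beta=1.0001$ and $J=m(E-1)/\rho_0+0.1$, with $\gamma=1$. The sufficient and necessary rates of [1] are about $63$ and $24.9$ bits per second. Here $25\in G$ and $T_0\approx0.413$, so $R^*\le17.7$. •

### C. Unrestricted policies

From now on $\rho_0=1$, which is enough for ISpS. Let $R^\circ$ be the infimum of the worst-case rate over *all* admissible policies. The encoder may use its whole past, the packet length may carry information, and the decoder may be off center. Clearly $R^\circ\le R^*$. The proofs of the next two results are in the Appendix.

**Theorem 3.** *Assume (2) and $\rho_0=1$. Then $R^\circ=0$ if and only if*
$$\gamma\le\frac1A\ln\frac{2AJ}{AJ+M}.$$
*In that case, one payload bit in total suffices, without Zeno behavior.*

In particular, $R^\circ>0$ for every $\gamma>0$ when $M\ge AJ$. The real-valued packet size of [1, Theorem 1] vanishes for small $\gamma$, so it cannot be taken literally in that case. This is why Remark 1 uses its integer version.

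Next define
$$\varepsilon=\frac{J-m(E-1)}{J+m}\in(0,1),\qquad \Phi=\frac1\gamma\log\frac E\varepsilon=\frac A{\ln2}+\frac1\gamma\log\frac1\varepsilon .$$
The number $\varepsilon$ is the margin by which the threshold satisfies (2).

**Theorem 4.** *Assume (2) and $\rho_0=1$. Each of the ratios $R^\circ/\Phi$ and $R^*/\Phi$*

1. *equals $1+O\big(\ln(A\gamma)/(A\gamma)\big)$ as $A\gamma\to\infty$, uniformly in $\varepsilon$;*
2. *tends to $1$ as $\varepsilon\to0$, for fixed $A\gamma>\ln2$;*
3. *lies between two positive absolute constants whenever $A\gamma\ge\ln3$.*

Thus, at a fixed margin $\varepsilon$, the least rate tends to $A/\ln2$ as the delay bound grows. The additional term in $\Phi$ is the price of the disturbance.

## V. Extension to complex linear systems

Let $x,u,w,A,B$ be complex, with $\alpha=\operatorname{Re}A>0$ and $|w|\le M$. Trigger at $|z|=J$, as in [1, Section V]. Define $m$, $E$, $\varepsilon$ and $\Phi$ with $\alpha$ in place of $A$. Let $R^\circ_{\mathbb C}$ be the infimum of the worst-case rate over all admissible policies.

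**Theorem 5.** *Assume $\rho_0=1$ and $J>m(E-1)$. There is an admissible policy whose triggers are at least $\gamma$ apart and whose worst-case rate is at most*
$$2\Phi+\frac{5+\log(1+\alpha\gamma)}{\gamma}.$$
*Moreover, the three conclusions of Theorem 4 hold for $R^\circ_{\mathbb C}/(2\Phi)$, with $\alpha$ in place of $A$.*

The proof is in the Appendix. Unlike the conditions of [1, Theorem 4], these bounds do not involve $\operatorname{Im}A$.

## VI. Conclusions

For the fixed-threshold trigger of [1], a nonuniform time stamp attains the exact least rate of centered policies on real scalar plants. For unrestricted policies, we have found the exact zero-rate region in the real case, and matching asymptotic rates in the real and complex cases. The exact positive value of $R^\circ$ at intermediate delays is not determined here, and general vector plants are not treated.

## References

[1] M. J. Khojasteh, M. Hedayatpour, J. Cortés and M. Franceschetti, "Exploiting timing information in event-triggered stabilization of linear systems with disturbances," *IEEE Trans. Control Netw. Syst.*, 8(1), 2021. arXiv:1805.01969.

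[2] S. Tatikonda and S. Mitter, "Control under communication constraints," *IEEE Trans. Autom. Control*, 49(7), 2004.

[3] G. N. Nair, F. Fagnani, S. Zampieri and R. J. Evans, "Feedback control under data rate constraints: An overview," *Proc. IEEE*, 95(1), 2007.

[4] V. Anantharam and S. Verdú, "Bits through queues," *IEEE Trans. Inf. Theory*, 42(1), 1996.

[5] E. Kofman and J. H. Braslavsky, "Level crossing sampling in feedback stabilization under data-rate constraints," *Proc. IEEE Conf. Decision and Control*, 2006.

[6] J. Pearson, J. P. Hespanha and D. Liberzon, "Control with minimal cost-per-symbol encoding and quasi-optimality of event-based encoders," *IEEE Trans. Autom. Control*, 62(5), 2017.

[7] Q. Ling, "Bit rate conditions to stabilize a continuous-time scalar linear system based on event triggering," *IEEE Trans. Autom. Control*, 62(8), 2017.

[8] S. Linsenmayer, R. Blind and F. Allgöwer, "Delay-dependent data rate bounds for containability of scalar systems," *IFAC-PapersOnLine*, 50(1), 2017.

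[9] M. J. Khojasteh, P. Tallapragada, J. Cortés and M. Franceschetti, "The value of timing information in event-triggered control," *IEEE Trans. Autom. Control*, 65(3), 2020.

[10] M. J. Khojasteh, M. Franceschetti and G. Ranade, "Stabilizing a linear system using phone calls when time is information," arXiv:1804.00351.

[11] M. J. Khojasteh, M. Hedayatpour and M. Franceschetti, "Theory and implementation of event-triggered stabilization over digital channels," arXiv:1904.05016.

## Appendix: Proofs

### Proof of Theorem 3

The stated condition is $E\le1+\kappa$.

*Sufficiency.* The condition forces $J>m$. Send the sign $\sigma$ of the first trigger, leave all later packets empty, and always set $\bar z_k=\sigma(J-m)$. By (3), a trigger of sign $\sigma$ leads to
$$\sigma z(t_c^+)\in[m,(J+m)E-J]\subseteq[m,J].$$
The half-line $\sigma z\ge m$ is invariant under (1). So every trigger has sign $\sigma$, and the policy is admissible.

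After a delay $\Delta$, we have $\sigma z(t_c^+)+m\le(J+m)(e^{A\Delta}-\kappa)$. Consecutive triggers are therefore at least $-A^{-1}\ln(1-\kappa/E)>0$ apart.

*Necessity.* Let $E>1+\kappa$, so that $s^*:=E\omega_1>1$. Put
$$N=\Big\lceil\frac1{A\gamma}\ln\frac{\omega_1}{1-\kappa}\Big\rceil,\qquad L=\gamma+NT_\infty+\frac{|\ln(s^*-1)|}{A}.$$
Fix an admissible policy and a realization up to a trigger $t_s$. Deliver that packet at $t_0=t_s+\gamma$. We claim that some continuation sends a further, nonempty packet by time $t_s+L$. Iterating the claim gives $R^\circ\ge1/L$.

Suppose that all these packets are empty. For $I=[z_-,z_+]$, let
$$s(I)=\frac{z_+-z_-+2m}{J+m}.$$
The errors that the continuations produce at $t_0^+$ form a closed interval $I_0$ with $s(I_0)=(1-\kappa)E\le s^*$. For $j\le N$, we construct closed intervals $I_j$ of errors at reception times $t_j\le t_0+jT_\infty$. Each is produced by continuations with a common record, and satisfies
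$$s(I_j)\ge\min\{s^*,E^js(I_0)\}. \tag{10}$$

If $\kappa\le0$, then $N=0$ and there is nothing to construct. Let $\kappa>0$ and $I_j=[z_-,z_+]$, where by symmetry $z_-+z_+\ge0$. Then $z_++m\ge(J+m)s(I_0)/2=mE$. So the earliest positive trigger satisfies
$$t'=t_j+\frac1A\ln\frac{J+m}{z_++m}\le t_j+T_\infty-\gamma .$$
Deliver at $t_{j+1}=t'+\gamma$ all positive triggers occurring in $[t',t'+\gamma]$, and let $I_{j+1}$ be the resulting set of errors. The packets are empty, so the records agree.

If every time in this window occurs, Lemma 1 gives $s(I_{j+1})=s^*$. By Lemma 3 with $z_0=\max\{z_-,0\}$, this happens whenever $z_-\le m$. Otherwise $z_->m$, and the triggering times fill $[t',t'']$, where $t''<t'+\gamma$ and $(z_--m)e^{A(t''-t_j)}=J-m$. Lemma 1 then gives
$$s(I_{j+1})=E\big(1-\kappa e^{-A(t''-t')}\big)=E\,\frac{z_+-z_-+2m}{z_++m}\ge E\,s(I_j).$$
This proves (10), and so $s(I_N)\ge s^*$.

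Write $I_N=[z_-,z_+]\subseteq[-J,J]$. Then $s^*\le2$, and both $z_++m$ and $m-z_-$ are at least $(s^*-1)(J+m)>0$. The interval has positive length, so its interior meets $(-m,m)$. By Lemma 3, triggers of both signs can occur at time $t_N+A^{-1}\ln\frac1{s^*-1}\le t_s+L$. Both packets are empty, contradicting Lemma 2. ∎

### Lower bounds for unrestricted policies

The next lemma serves for both Theorems 4 and 5.

**Lemma 5.** *Consider (1) in Euclidean $\mathbb R^d$, $d\in\{1,2\}$, with scalar $A>0$, $\rho_0=1$ and $\varepsilon>0$. Let $R$ be the worst-case rate of any admissible policy.*

*(a) For $0<\theta<1/2$,*
$$R\ge\frac{dA\gamma-\ln\big(1+\frac1{1-2\theta}\big)}{\gamma\ln(1/\theta)}.$$

*(b) If $E>2$, $\varepsilon\le1/4$ and $0<h\le\gamma$, then*
$$R\ge\frac{d\log\frac{E-2}{2\varepsilon}+\log(1-e^{-dAh})-1}{\gamma+h+\frac1A\ln\frac1{1-2\varepsilon}}.$$

*Proof.* (a) Deliver any packet sent in the slot $[j\gamma,(j+1)\gamma)$ at time $(j+1)\gamma$. Each slot contains at most one packet, and $|z|\le J$ after any update at its end.

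Fix a realization up to the start of a slot, and apply a constant disturbance over the next $L$ slots. As this constant varies, its contribution to the final error fills a ball of radius $m(E^L-1)$. The contribution of the updates depends only on the sequence of slot contents. Comparing volumes, at least $(m(E^L-1)/J)^d$ sequences occur.

Give a sequence containing $S$ bits the weight $\theta^S$. A slot is silent or contains a binary string, so the total weight of all sequences is $(1+\frac1{1-2\theta})^L$. Hence some continuation sends $S$ bits, where
$$S\ln\frac1\theta\ge d\ln\frac{m(E^L-1)}J-L\ln\Big(1+\frac1{1-2\theta}\Big).$$
Concatenate such blocks, divide by $L\gamma$, and let $L\to\infty$.

(b) We use the identities $mE=(1-\varepsilon)(J+m)$ and $\kappa E=E-2+2\varepsilon>0$. Fix a realization up to a trigger $t_s$, and deliver its packet at $t_s+\gamma$.

The possible updated errors fill a ball of radius $m(E-1)$ inside $\{|z|\le J\}$. This ball contains the ball about $0$ of radius $r=2m(E-1)-J$. Here $r+m=(1-2\varepsilon)(J+m)$, and the hypotheses give $r\ge0$. Applying Lemma 3 radially, the next trigger can occur at any point $J\xi$, $|\xi|=1$, and at any time from
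$$t_1=t_s+\gamma+\frac1A\ln\frac1{1-2\varepsilon}$$
onward. Choose one continuation for each pair $(\xi,t)$ with $t\in[t_1,t_1+h]$.

Suppose $(\xi,t)$ and $(\xi',t')$ share a packet, with $t\le t'$, and put $v=e^{-A(t'-t)}$. Deliver both at $t+\gamma$. The two balls of possible errors must fit in one ball of radius $J$, so
$$JE\,|\xi-v\xi'|+m(E-1)+m(Ev-1)\le2J .$$
Equivalently,
$$J|\xi-v\xi'|\le2\varepsilon(J+m)/E+m(1-v).$$
Since $1-v\le|\xi-v\xi'|$, we obtain
$$|\xi-v\xi'|\le\frac{2\varepsilon}{\kappa E}\le\delta:=\frac{2\varepsilon}{E-2}.$$

The points $e^{-A(t-t_1)}\xi$ fill the shell with radii $e^{-Ah}$ and $1$. Those sharing a packet lie in a ball of radius $\delta$. So at least $P=(1-e^{-dAh})/\delta^d$ packets are used, and one of them has length at least $\log P-1$. Its trigger occurs by time $t_1+h$. Repeating from that trigger proves the bound. ∎

### Proof of Theorem 4

For long delays and $\rho_0=1$, we have $q=(E-2)/(E-2+2\varepsilon)$. Thus $\ln(1/q)\ge1-q\ge2\varepsilon/E$, and some $g\in G$ satisfies
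$$g\le2+\log\big(1+A\gamma E/(2\varepsilon)\big).$$
For short delays, $g=1$ satisfies this too. Since $T_g\ge\gamma$,
$$\frac{R^\circ}\Phi\le\frac{R^*}\Phi\le1+\frac{\ln(4+2A\gamma)}{A\gamma+\ln(1/\varepsilon)} .$$
This gives the upper estimates in all three statements. We derive the lower estimates from Lemma 5, for $R/(d\Phi)$ with $d\in\{1,2\}$.

1. If $\varepsilon>1/4$, then $\Phi=(A/\ln2)(1+O(1/(A\gamma)))$, and we use (a) with $\theta=\frac12(1-\frac1{A\gamma})$. If $\varepsilon\le1/4$, we use (b) with $h=1/A$. Its numerator is $d\gamma\Phi-O(1)$, and its denominator is at most $\gamma+2/A$.
2. In (b), let $\varepsilon\to0$ and then $h\to0$.
3. Part (a) with $\theta=1/8$ gives $R\ge A/10$, which suffices if $\varepsilon>1/4$. Otherwise, (b) with $h=1/A$ gives $R\ge(\log(1/\varepsilon)-C)/(3\gamma)$ for an absolute constant $C$. Since $1/\gamma\le A$, these two estimates bound both terms of $\Phi$ by an absolute multiple of $R$. ∎

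### Proof of Theorem 5

Replace $z$ and $w$ by $e^{-it\operatorname{Im}A}z$ and $e^{-it\operatorname{Im}A}w$. This preserves the trigger, the disturbance bound and admissibility, and both ends know the rotation. The problem becomes (1) in $\mathbb R^2$ with scalar gain $\alpha$. The lower estimates were therefore proved above, with $d=2$.

For the design, put
$$\nu=\varepsilon/E,\qquad \ell=\nu/(2\alpha),\qquad n_1=1+\lceil\gamma/\ell\rceil,\qquad n_2=\lceil2\pi/\nu\rceil .$$
If $t_s\in[j\ell,(j+1)\ell)$ and $z(t_s)=J\xi$, send $j\bmod n_1$ together with the nearest $\hat\xi$ to $\xi$ among $n_2$ equally spaced unit vectors. Since $(n_1-1)\ell\ge\gamma$, the controller recovers $j$ from the reception time. It sets
$$\bar z=Je^{\alpha(t_c-(j+1)\ell)}\hat\xi .$$
We have $|\xi-\hat\xi|\le\nu/2$ and $1-e^{-\alpha\ell}\le\nu/2$. After a delay $\Delta$, it follows that
$$|z(t_c^+)|+m\le(\nu J+m)e^{\alpha\Delta}\le(J+m)e^{\alpha(\Delta-\gamma)} .$$
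So the policy is admissible, and the next trigger is no earlier than $t_s+\gamma$.

Finally, $n_1n_2\le2(1+\alpha\gamma)(1+2\pi)(E/\varepsilon)^2$. Each packet thus has
$$\lceil\log(n_1n_2)\rceil\le2\gamma\Phi+5+\log(1+\alpha\gamma)$$
bits. This gives the stated rate, and with it the upper estimates in all three statements. ∎
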